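# A critical depth for exact pattern recovery in unrolled dictionary learning of any size

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning replaces the Lasso codes by $N$ iterations of ISTA, usually to save time. We ask what it learns when the number of atoms is left free. With exact codes this problem is degenerate, since any dictionary that fills the sphere is nearly optimal. We show that truncation restores identifiability, and we locate the depth at which it stops doing so. Consider Bernoulli–Gaussian signals of small density $\theta$ in an orthonormal basis, and a penalty $\lambda$. If $N\lambda\le(1-\varepsilon)\sqrt{2\log(1/\theta)}$, the global minimizers of the expected unrolled loss over dictionaries of all sizes are exactly the evenly repeated copies of the basis. This fails if $N\lambda\ge(1+\varepsilon)\sqrt{2\log(1/\theta)}$. Approximate recovery persists, including for overcomplete dictionaries, up to a depth of order $1/\theta$ for ISTA and $1/\sqrt\theta$ for FISTA.

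## 1 Introduction

In pattern learning, the number of patterns present in a recording is rarely known. A common practice is to learn more atoms than needed and to inspect them afterward. This is safe only if the spare atoms do not displace the true ones.

Let $\mathcal C_n$ be the set of $m\times n$ matrices with unit-norm columns. Given a random signal $y\in\mathbb R^m$, Lasso-based dictionary learning minimizes over $D\in\mathcal C_n$ the loss
$$G(D)=\mathbb E\min_z F(z,D),\qquad F(z,D)=\tfrac12\|y-Dz\|^2+\lambda\|z\|_1 .$$
Its unrolled version replaces the inner minimum by $N$ iterations of ISTA started at $z_0=0$:
$$z_{t+1}=ST_{\lambda/L}\Big(z_t+\tfrac1LD^\top(y-Dz_t)\Big),\qquad G_N(D)=\mathbb E\,F(z_N,D). \tag{1}$$
Here $L=\|D\|^2$ is the squared operator norm and $ST$ is soft-thresholding. Malézieux et al. (2022, Proposition 2.1) bound $\min G_N-\min G$ by the convergence rate of the inner solver. They also observe good recovery after a few dozen iterations, long before the loss has converged.

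From this point of view, $G_N$ is a cheap substitute for $G$. However, $G$ is a poor target when $n$ is large. Its infimum over all sizes is $\mathbb E\min_v\{\frac12\|y-v\|^2+\lambda\|v\|_2\}$, which any fine net of the sphere approaches. This degeneracy was described by Bach et al. (2008), who remedy it with an $\ell_2$ term, and was related to feature splitting by Dorrell (2026). On the other hand, the constant in the bound of Malézieux et al. involves $L\ge n/m$, so the unrolled loss need not share the degeneracy. What are its minimizers when the depth is fixed and the size is free?

The guarantees we know of do not answer this question. Gribonval et al. (2015) prove that $G$ has a local minimum near the true dictionary, and Tolooshams and Ba (2022) analyze unrolled training started near it. Wang et al. (2020) prove uniqueness among sharp local minima for square dictionaries, and Hu and Huang (2023) obtain global identifiability for a volume-based criterion. All of these assume the correct size. Sulam et al. (2022) allow spare atoms, and bound the recovery error by a one-sparse coding risk and a term that grows with $n$.

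In this work, we give global guarantees for $G_N$ with no upper bound on the number of atoms and no additional penalty. In Section 2, we determine the minimizers exactly for an orthonormal ground truth, up to a critical depth that we compute with its constant. In Section 3, we prove approximate recovery for much deeper networks and for overcomplete dictionaries.

## 2 Exact recovery with an arbitrary number of atoms

**Data model.** We take $y=Ax$ with $A=[a_1,\dots,a_p]\in\mathcal C_p$. The $x_i$ are independent, standard Gaussian with probability $\theta$ and zero otherwise. This is the coefficient model of the synthetic experiments of Malézieux et al., without noise.

In this section, $A$ is an orthonormal basis. We call $D$ a *replica* of $A$ if its columns are, up to signs and order, the $a_i$ repeated equally often. On a replica, ISTA converges in one step, so $G_N(D)=G(A)$ for all $N\ge1$.

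**Theorem 2.1.** *Let $\lambda>0$ and $\varepsilon\in(0,1)$. There is a constant $K=K(\lambda,\varepsilon)$ such that the following holds whenever $m\ge4$ and $\log(1/\theta)\ge K(\log\log m)^2$.*

*(i) If $N\ge1$ and $N\lambda\le(1-\varepsilon)\sqrt{2\log(1/\theta)}$, then*
$$G_N(D)\ge G(A)\qquad\text{for every } n\ge1 \text{ and every } D\in\mathcal C_n,$$
*with equality if and only if $D$ is a replica of $A$.*

*(ii) If $N\lambda\ge(1+\varepsilon)\sqrt{2\log(1/\theta)}$, then $\min_{\mathcal C_n}G_N<G(A)$ for all sufficiently large $n$. Every minimizer then contains an atom different from all the $\pm a_i$.*

All proofs are given in Appendix A. The condition on $\theta$ allows $m^{1-o(1)}$ active atoms per signal. Below the critical depth, and for any $n$ that is a multiple of $m$, every spare atom of a minimizer is an exact duplicate of a true one. Above it, the same objective prefers dictionaries with spurious atoms. Solving the inner problem more precisely can therefore make the learned dictionary worse, even with infinitely many samples.

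**Origin of the threshold.** The constant can be understood by adding one atom $d$ to a very large replica. This atom helps on signals whose Lasso residual $r^*$ satisfies $|\langle d,r^*\rangle|>\lambda$. That requires two active coordinates, and two suffice if $d$ has two entries slightly above $1/2$. The gain then has probability of order $\theta^2$.

The new atom also fires wrongly on a single coordinate of amplitude $g$. Its rescaled code starts near $g/2$ and decreases by about $\lambda/2$ per layer. The mistake reaches the output when $g>N\lambda$, which has probability about $\theta e^{-(N\lambda)^2/2}$. The two probabilities balance at $N\lambda=\sqrt{2\log(1/\theta)}$.

This computation leads to (ii). Part (i) is the main difficulty, because $D$ may be far from $A$ and may contain arbitrarily many interacting atoms.

## 3 Approximate recovery with deeper networks

We now allow overcomplete dictionaries and both solvers. Set $\tau=N$ for ISTA and $\tau=N^2$ for FISTA (Beck and Teboulle, 2009), whose output is its last thresholded iterate. We extend the recovery score used by Malézieux et al. to $n\ge p$ by
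$$\mathrm{Sc}(D)=\max_{\sigma}\frac1p\sum_{i=1}^p|\langle a_i,d_{\sigma(i)}\rangle|,$$
where $\sigma$ ranges over injections. Let $A^{[n]}\in\mathcal C_n$ repeat each $a_i$ either $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$ times.

**Theorem 3.1.** *Assume $n\ge p\ge m$, $\|A\|^2\le\Lambda$, and $|\langle a_i,a_j\rangle|\le\mu<1$ for $i\ne j$. Let $D\in\mathcal C_n$ satisfy $G_N(D)\le G_N(A^{[n]})$, as every global minimizer does. Then*
$$1-\mathrm{Sc}(D)+\frac1{\theta p}\sum_{l=1}^n\Big(1-\max_i|\langle a_i,d_l\rangle|\Big)\mathbb E|z_{N,l}|\le C\Big(\frac1\tau+\sqrt{\theta\tau}\Big),$$
*where $C$ depends only on $\lambda,\Lambda,\mu$.*

In the window $1\ll\tau\ll1/\theta$, almost every true atom is found, and spurious atoms carry a negligible amount of code. The mechanism is that early stopping acts as an $\ell_2$ constraint, a familiar idea in regression (Yao et al., 2007). The step size $1/\|D\|^2$ makes this constraint scale correctly with $n$.

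The upper end of the window cannot be improved. The example uses sums of true atoms, which $\ell_1$ penalties are known to favor (Till, 2024).

**Proposition 3.2.** *Let $A$ be orthonormal and let $D$ consist of all $(\pm a_i\pm a_j)/\sqrt2$ with $i<j$, so that $\mathrm{Sc}(D)=1/\sqrt2$. There are $c,C>0$, depending only on $\lambda$, such that $G_N(D)\le G(A)-c\,\theta m$ whenever $\theta\tau\ge C$ and $\theta m\ge C$.*

## 4 Conclusion

The depth of an unrolled network regularizes dictionary learning. With no limit on the number of atoms, recovery is exact up to depth $\sqrt{2\log(1/\theta)}/\lambda$, and approximate up to depth of order $1/\theta$. Acceleration shortens the second range to $1/\sqrt\theta$.

These results concern global minimizers of the expected loss, with noiseless data and step size $1/L$. They do not cover training dynamics or learned step sizes. The critical depth for exact recovery with FISTA remains open.

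## References

- F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
- A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- W. Dorrell. How optimality structures sparse dictionaries. arXiv:2606.02385, 2026.
- R. Gribonval, R. Jenatton, F. Bach. Sparse and spurious: dictionary learning with noise and outliers. *IEEE Trans. Inf. Theory*, 2015.
- J. Hu, K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*, 2023.
- B. Malézieux, T. Moreau, M. Kowalski. Understanding approximate and unrolled dictionary learning for pattern recovery. *ICLR*, 2022.
- J. Sulam, C. You, Z. Zhu. Recovery and generalization in over-realized dictionary learning. *JMLR*, 2022.
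- D. Till. Do sparse autoencoders find "true features"? LessWrong, 2024.
- B. Tolooshams, D. Ba. Stable and interpretable unrolled dictionary learning. *TMLR*, 2022.
- Y. Wang, S. Wu, B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *JMLR*, 2020.
- Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 2007.

## A Proofs

### A.1 Notation and basic estimates

In A.1–A.4 we rotate coordinates so that $A=I$ and $y=x$. Constants $c,C>0$ depend only on $\lambda$. Let $S$ be the support of $y$, let $\xi$ be a standard Gaussian variable with density $\varphi$, and set
$$ST=ST_\lambda,\qquad z^*=ST(y),\qquad r^*=y-z^* .$$

As in mean-field analyses of wide networks (Chizat and Bach, 2018), we encode $D$ by a measure $\nu$, which here puts mass $1/L$ on each column. Integrals are with respect to $\nu$, and norms of functions are in $L^2(\nu)$. The operator $Wu=\int u(d)\,d$ satisfies $WW^*=DD^\top/L\preceq I$. In particular, $\nu$ has mass at most $m$. The rescaled code $u_t(d_l)=Lz_{t,l}$ obeys
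$$u_0=0,\qquad u_{t+1}(d)=ST\big(u_t(d)+\langle d,r_t\rangle\big),\qquad r_t=y-Wu_t. \tag{2}$$
This recursion defines $u_t(d)$ for every unit vector $d$.

Write $u=u_N$, $b(d)=\langle d,r^*\rangle$ and $e_t=r_t-r^*=z^*-Wu_t$. Since $\lambda\|z^*\|_1=\langle r^*,z^*\rangle$, expanding $\|r^*+e_N\|^2$ gives
$$G_N(D)-G(A)=\mathbb E\Big[\tfrac12\|e_N\|^2+\int(\lambda|u|-ub)\Big]. \tag{3}$$

A layer is nonexpansive in $u_t$ and 1-Lipschitz in $y$. Hence $y\mapsto u_t$ is odd and $t$-Lipschitz, and $y\mapsto r_t$ is odd and $(t+1)$-Lipschitz. ISTA decreases $F$, so $\|r_t\|\le\|y\|$. From (2),
$$u(d)\ge\sum_{t<N}\langle d,r_t\rangle-N\lambda,\qquad |u_t(d)|\le\sum_{s<t}|\langle d,r_s\rangle|,\qquad |u(d)-u(d')|\le\sum_{t<N}|\langle d-d',r_t\rangle|. \tag{4}$$

Given $S$, the signal is standard Gaussian on $\mathbb R^S$. For odd Lipschitz $f$, the Gaussian Poincaré inequality reads $\mathbb E[f^2|S]\le\mathbb E[\|\nabla f\|^2|S]$. Applied to linear forms of $r_t$, it yields
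$$\mathbb E[u(d)^2|S]\le N^4,\qquad \mathbb E[(u(d)-u(d'))^2|S]\le N^4\|d-d'\|^2. \tag{5}$$
We also have $\mathbb E[b^2|S]\le\lambda^2$, $|ub|\le N\lambda\sqrt m\|y\|$, and $\mathbb E[\|y\|\mid r^*]\le C\sqrt m$. Therefore, for every $d$ and every event $\mathcal E$,
$$\mathbb E[|ub|1_{\mathcal E}]\le\begin{cases}\lambda N^2\,\mathbb P(\mathcal E)&\text{if $\mathcal E$ depends only on $S$,}\\ CNm\,\mathbb P(\mathcal E)&\text{if $\mathcal E$ depends only on $r^*$.}\end{cases} \tag{6}$$

### A.2 Four lemmas

In A.2–A.3 we assume the hypotheses of Theorem 2.1(i), with $K$ large. The notation $o(1)$ refers to $K\to\infty$ and is uniform in $m,\theta,N,D$. Set
$$R=\log(m/\theta),\qquad\gamma=R^{-4}.$$
Then $N\le C\sqrt R$, and $m$ and $1/\theta$ are at most $e^R$. The hypotheses give $N\log R=o(\log(1/\theta))$. Thus **every fixed power of $R^N$ is $\theta^{-o(1)}$**.

Flipping the sign of an atom does not change $G_N$, so we make an entry of largest magnitude positive in each atom. Define the disjoint clusters $K_i=\{d:d_i>1-\gamma\}$, and let $K_T=\bigcup_{i\in T}K_i$. The remaining atoms satisfy $\|d\|_\infty\le1-\gamma$ and are called *far*. Put
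$$w_i=\nu(K_i),\qquad V_i=\int_{K_i}\|d-a_i\|^2,\qquad\zeta_i=|1-w_i|+V_i .$$
Let $V_T=\sum_{i\in T}V_i$ and $V=\sum_iV_i$. From $\int d_i^2\le1$ and $1-d_i^2\le\|d-a_i\|^2=2(1-d_i)$, we get
$$w_i\le\tfrac32,\qquad V_i\le2\gamma w_i,\qquad\int_{K_i^c}d_i^2\le\zeta_i. \tag{7}$$
The set of *bad* coordinates is $B=\{i:\zeta_i>\gamma^{20}\}$.

The first lemma shows that, for any dictionary, the random background barely affects the response to a prescribed pattern.

**Lemma A.1.** *Let $y^0$ be deterministic and supported in $T$, with $\|y^0\|\le\gamma^{-5}$. Let $y'$ be $y$ with its coordinates in $T$ set to zero. For each unit vector $d$, with probability at least $1/2$,*
$$\sum_{t\le N}|\langle d,r_t(y^0+y')-r_t(y^0)\rangle|\le\theta^{1/3}.$$

*Proof.* First run the network on $y'$. Let $\sigma_t^2=\max_{s\le t}\sup_d\mathbb E\langle d,r_s\rangle^2$, so that $\sigma_0^2\le\theta$. Take $t<N$. If $u_{t+1}(d')\ne0$, then $|\langle d',r_s\rangle|>\lambda$ for some $s\le t$. This has probability at most $N\sigma_t^2/\lambda^2$.

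The function $f=\langle d,Wu_{t+1}\rangle$ is odd. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Cauchy–Schwarz therefore gives, almost everywhere on each support,
$$\|\nabla f\|^2\le N^2\int\langle d,d'\rangle^2\,1\{u_{t+1}(d')\ne0\},$$
where the integral is over $d'$. By the Poincaré inequality, $\mathbb Ef^2\le N^3\sigma_t^2/\lambda^2$. Since $\langle d,r_{t+1}\rangle=\langle d,y'\rangle-f$, induction gives
$$\sigma_N^2\le\theta(2+2N^3/\lambda^2)^N=\theta^{1-o(1)}.$$

Next, for real numbers $v,v'$,
$$|ST(v+v')-ST(v)-ST(v')|\le4|vv'|/\lambda .$$
Indeed, the left side vanishes if $|v|,|v'|\le\lambda/2$, and it is always at most $2\min(|v|,|v'|)$.

Let $v_t$ and $v'_t$ be the arguments of $ST$ in (2) for the inputs $y^0$ and $y'$. For $t<N$ they satisfy $\|v_t\|\le N\|y^0\|$ and $\mathbb Ev'_t(d')^2\le N^2\sigma_N^2$. By nonexpansiveness,
$$\|u_t(y^0+y')-u_t(y^0)-u_t(y')\|\le\frac4\lambda\sum_{s<t}\|v_sv'_s\| .$$
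The right side has second moment at most $CN^6\sigma_N^2\|y^0\|^2=\theta^{1-o(1)}$. Hence each term of the sum in the statement has second moment at most $\theta^{1-o(1)}$, and Markov's inequality concludes. ∎

The second lemma compares the network with one whose clusters are collapsed onto the true atoms.

**Lemma A.2.** *Let $y$ be supported in $T$, and set $\tilde r_{t,i}=r_i^*+(1-w_i)^tz_i^*$. For $1\le t\le N$,*
$$\|r_t-\tilde r_t\|\le CN^2\sqrt{V_T}\,\|y\|+\sum_{s<t}\Big(\int_{K_T^c}ST(\langle d,\tilde r_s\rangle)^2\Big)^{1/2}, \tag{8}$$
$$\|e_t\|\le CN^2\|y\|\Big(\sum_{i\in T}\zeta_i\Big)^{1/2}. \tag{9}$$

*Proof.* Let $\tilde u_t=z_i^*\sum_{s<t}(1-w_i)^s$ on $K_i$ for $i\in T$, and $\tilde u_t=0$ elsewhere. On these clusters, $\tilde u_{t+1}=ST(\tilde u_t+\tilde r_{t,i})$. Also $|\tilde r_{t,i}|\le|y_i|$, and
$$\|y-W\tilde u_t-\tilde r_t\|=\Big\|\sum_{i\in T}\int_{K_i}\tilde u_t\cdot(d-a_i)\Big\|\le2N\sqrt{V_T}\|y\| .$$
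On $K_i$ we have $|\langle d,\tilde r_t\rangle-\tilde r_{t,i}|\le\|d-a_i\|\|y\|$. So one layer applied to $\tilde u_t$ differs from $\tilde u_{t+1}$ by at most $3N\sqrt{V_T}\|y\|$ plus the term of index $t$ of the sum in (8). Summing these errors proves (8).

For (9), bound each integral by $\|y\|^2\sum_{i\in T}\zeta_i$ using (7). Then use $\|\tilde r_t-r^*\|\le\|y\|\max_{i\in T}|1-w_i|$ and $|1-w_i|\le1$. ∎

The third lemma forces an atom to be active at the output.

**Lemma A.3.** *Suppose that $T\cap B=\emptyset$, $|T|\le\gamma^{-4}$, $0\le M\le\gamma^{-2}$, and that the unit vector $d$ satisfies $(M+N\lambda)\|d_T\|_1\ge N\lambda+3$. Then*
$$\mathbb E|u(d)|\ge\tfrac12\big(\theta\,\varphi(M+\lambda+1)\big)^{|T|}.$$

*Proof.* Consider the event that every $y_i$ with $i\in T$ satisfies $d_iy_i\ge0$ and $|y_i|\in[\lambda+M,\lambda+M+1]$. Its probability is at least $(\theta\varphi(M+\lambda+1))^{|T|}$. Condition on such a value $y^0$ of $y_T$, and note that $\|y^0\|\le\gamma^{-5}$.

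For the input $y^0$, (9) gives $\sum_{1\le t<N}\|e_t\|\le CN^3\gamma^3\le1$. Since $e_0=z^*$,
$$\sum_{t<N}\langle d,r_t(y^0)\rangle\ge(M+N\lambda)\|d_T\|_1-1\ge N\lambda+2 .$$
By Lemma A.1 and (4), $u(d)\ge1$ with conditional probability at least $1/2$. ∎

The last lemma treats directions with small entries. It does not involve the network. Write $X_d=\langle d,z^*+Nr^*\rangle$.

**Lemma A.4.** *There is $c_1>0$ such that, if $\|d\|\le1$, $\|d\|_\infty\le\gamma^4$ and $s\in[\lambda\gamma/2,\lambda]$, then*
$$\mathbb P(\langle d,r^*\rangle>s)\le e^{-2R^{11}}\,\mathbb P(X_d\ge Ns+c_1\gamma).$$

*Proof.* We use Cramér's exponential tilting. We may assume that all $d_i\ge0$ and that the left side is positive. Choose $t>0$ so that $b=\langle d,r^*\rangle$ has mean $s$ under the product law $\mathbb P'\propto e^{tb}\mathbb P$. Let
$$I=\mathrm{KL}(\mathbb P'\|\mathbb P)=\sup_{t'}\big(t's-\log\mathbb Ee^{t'b}\big).$$
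Then $\mathbb P(b>s)\le e^{-I}$. The choice $t'=1/(\lambda\gamma^4)$ gives $I\ge\frac12\gamma^{-3}-\theta\gamma^{-8}\ge R^{12}/3$.

Put $Z_i=\mathbb E\cosh(td_ir_i^*)\ge1$ and $h_i=\theta\sinh(td_i\lambda)/Z_i$. By symmetry of $y_i$,
$$\lambda\,\mathbb P(|\xi|>\lambda)\,h_i\le\mathbb E'r_i^*\le\lambda h_i,\qquad\mathbb E'z_i^*=h_i\,\mathbb E(|\xi|-\lambda)_+,\qquad\mathbb E'y_i^2\le\theta+h_i .$$
Thus $\mathbb E'z_i^*\ge c_0\mathbb E'r_i^*$ for a constant $c_0\in(0,1]$, and $\sum_id_i^2\mathbb E'y_i^2\le\theta+C\gamma^4s$.

Let $\eta=c_0/(4N)$, and let $\mathbb Q$ be the product of the laws $(1-\eta)\mathbb P'_i+\eta\mathbb P_i$. By convexity, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le(1-\eta)I$. Under $\mathbb Q$, the variable $X_d$ has mean at least $(1-\eta)(N+c_0)s\ge Ns+c_0s/2$ and variance at most $CN^2\gamma^4$. So the event $\mathcal F=\{X_d\ge Ns+c_0s/4\}$ satisfies $\mathbb Q(\mathcal F)\ge1-CN^2\gamma^2\ge1-\eta/2$.

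The data-processing inequality gives
$$\log\frac1{\mathbb P(\mathcal F)}\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\mathcal F)}\le(1-\eta/2)I+2 .$$
Since $\eta I/2-2\ge2R^{11}$, the claim follows with $c_1=c_0\lambda/8$. ∎

### A.3 Proof of Theorem 2.1(i)

Let $\Delta=|B|+V$, and define the nonnegative cost
$$\mathcal P=\mathbb E\Big[\tfrac12\|e_N\|^2+\lambda\sum_{i\in S}\int_{K_i}(1-d_i)|u|+\lambda\gamma^2\int_{K_S^c}|u|\Big].$$
For $d\in K_i$, let $\beta(d)=\sum_{j\ne i}d_jr_j^*$. By (3),
$$G_N(D)-G(A)\ge\mathcal P-\mathbb E\int_{K_S}u\beta-\mathbb E\int_{K_S^c}|ub|\,1\{|b|>\lambda(1-\gamma^2)\}. \tag{10}$$
We compare both subtracted terms with $\mathcal P$.

**Step 1: defects are costly.** We show that
$$\mathcal P\ge\theta^{1+o(1)}\Delta. \tag{11}$$

Take the input $y^0=ga_i$ with $g>\lambda$, for which $|b|\le\lambda$. Recursion (2) implies $u_{t+1}\cdot(u_t+W^*r_t-u_{t+1})=\lambda|u_{t+1}|$ pointwise. Integrating gives
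$$\langle e_t,z^*-e_{t+1}\rangle\ge\langle u_{t+1},u_{t+1}-u_t\rangle .$$
Since $\|e_{t+1}-e_t\|\le\|u_{t+1}-u_t\|$, polarization yields
$$2\langle e_t,z^*\rangle\ge\|e_t\|^2+\|u_{t+1}\|^2-\|u_t\|^2 .$$
Summing over $t$, with $e_0=z^*=(g-\lambda)a_i$, we obtain
$$\sum_{t<N}\langle a_i,r_t\rangle-N\lambda\ge(g-\lambda)/2 .$$

For $g-\lambda\in[6,7]$, replacing $a_i$ by $d\in K_i$ changes this sum by at most $Ng\sqrt{2\gamma}\le1$. Lemma A.1 and (4) then give $\mathbb E[1_{i\in S}|u(d)|]\ge c\theta$. Hence $\mathcal P\ge c\theta V$.

The number of coordinates with $V_i>\gamma^{80N}$ is at most $\theta^{-o(1)}V$. Any other bad coordinate has $|1-w_i|\ge\gamma^{20}/2$. For such an $i$, take $g-\lambda\in[\lambda\gamma/2,\lambda\gamma]$ and $T=\{i\}$. The integrals in (8) vanish because $(1-\gamma)g\le\lambda$. Therefore
$$|\langle a_i,r_N(y^0)\rangle-\lambda|\ge(\gamma^{20}/2)^N\lambda\gamma/2-CN^2\gamma^{40N}\ge2\gamma^{40N}.$$
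As $\theta^{1/3}\le\gamma^{40N}$, Lemma A.1 gives $\mathbb Ee_{N,i}^2\ge c\theta\gamma^{80N+1}$. Summing over these coordinates proves (11).

**Step 2: clustered atoms.** Let $d\in K_i$ and $\delta=\|d-a_i\|\le\sqrt{2\gamma}$. If $i\notin S$, then $b=\beta$. Hoeffding's inequality gives $\mathbb P(|\beta|>\lambda/2)\le2e^{-1/(8\delta^2)}$, and $CNm\,e^{-1/(8\delta^2)}\le\theta^2\delta^2$. By (6), clustered atoms contribute at most $\theta^2V$ to the last term of (10).

We turn to the middle term. Let $\rho_i=w_i^{-1}\int_{K_i}\beta$ if $i\in S$ and $w_i>0$, and let $\rho_i=0$ otherwise. Since $\beta$ is independent of $y_i$ on $K_i$,
$$\mathbb E\int_{K_S}\beta^2\le\lambda^2\theta^2V,\qquad\mathbb E\|\rho\|^2\le2\lambda^2\theta^2\Delta,\qquad\mathbb E\langle\rho,z^*\rangle=0 .$$
The second bound uses $V_i/w_i\le2\gamma$ for $i\in B$ and $w_i\ge1/2$ for $i\notin B$.

Set $v=\sum_{i\in S}\int_{K_i}u(d)(d-a_i)$. Using $Wu=z^*-e_N$, we have the identity
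$$\int_{K_S}u\beta=\sum_{i\in S}\int_{K_i}(u-u(a_i))(\beta-\rho_i)+\langle\rho,z^*-e_N-v\rangle-\int_{K_S^c}u\,\langle d,\rho\rangle .$$
We bound its terms in turn.

- By (5) and Cauchy–Schwarz, the first sum has expectation at most $CN^2\theta^{3/2}V$.
- We have $|\langle\rho,e_N\rangle|\le\frac14\|e_N\|^2+\|\rho\|^2$.
- Given $S$, the vector $v$ is the image of $u$ under a linear map of squared Hilbert–Schmidt norm $V_S$. The Poincaré inequality gives $\mathbb E\|v\|^2\le N^2\theta V$. Hence $\mathbb E|\langle\rho,v\rangle|\le CN\theta^{3/2}\Delta$.
- For the last term, use $|u\langle d,\rho\rangle|\le\frac12\lambda\gamma^2|u|+|u|\langle d,\rho\rangle^2/(2\lambda\gamma^2)$. Given $S$, $\langle d,\rho\rangle$ is a linear form in i.i.d. bounded symmetric variables, so its $L^4$ norm is at most $C$ times its $L^2$ norm. With (5), this gives $\mathbb E\int|u|\langle d,\rho\rangle^2\le CN^2\mathbb E\|\rho\|^2$.

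Altogether, $\mathbb E\int_{K_S}u\beta\le\frac12\mathcal P+\theta^{3/2-o(1)}\Delta$.

**Step 3: far atoms.** Let $d$ be far. Define
$$H=\{i:|d_i|\ge\gamma^4\},\qquad b^+=\sum_{i\in H}(d_ir_i^*)_+ ,$$
and note that $|H|\le\gamma^{-8}$. By the symmetry $y\mapsto-y$, it suffices to treat the event $\{b>\lambda(1-\gamma^2)\}$ and double the result. This event is contained in $\mathcal E\cup\mathcal E'$, where
$$\mathcal E=\{\|d_{H\cap S}\|_1>1-\gamma\},\qquad\mathcal E'=\{b^+\le\lambda(1-\gamma),\ \ b^++\langle d_{H^c},r^*\rangle>\lambda(1-\gamma^2)\}.$$

*The event $\mathcal E$.* If it is nonempty, let $q$ be the least number of entries of $d_H$ whose magnitudes sum to more than $1-\gamma$. Then $2\le q\le1+\gamma^{-4}$ and
$$\mathbb P(\mathcal E)\le(\theta\gamma^{-8})^q=\theta^{(1-o(1))q}.$$
The atoms for which $H$ meets $B$ have total mass at most $|B|\gamma^{-8}$. By (6), they contribute at most $\theta^{2-o(1)}\Delta$ on $\mathcal E$.

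For any other atom, let $T$ index its $k=\lceil q/2\rceil\le q-1$ entries of largest magnitude. Then $\|d_T\|_1\ge(1-\gamma)k/q$, so Lemma A.3 applies with $M=N\lambda(q-k)/k+12$. We now use the constant in the depth condition. Since $q/3\le q-k\le k$,
$$\mathbb E|u(d)|\ge\theta^{\,k+(1-\varepsilon)^2(q-k)^2/k+o(1)q}\ge\theta^{(1-\varepsilon/3+o(1))q}.$$
Thus $\mathbb P(\mathcal E)\le\theta^{\varepsilon/2}\mathbb E|u(d)|$. By (6), these atoms contribute at most $\theta^{\varepsilon/2-o(1)}\mathcal P$ on $\mathcal E$.

*The event $\mathcal E'$.* Condition on the positive parts $(d_iy_i)_+$ for $i\in H$, which determine $b^+$. With conditional probability at least $1-\theta|H|\ge1/2$, none of these $d_iy_i$ is negative. In that case $X_{d_H}\ge Nb^+$.

When $b^+\le\lambda(1-\gamma)$, apply Lemma A.4 to $d_{H^c}$ with $s=\lambda(1-\gamma^2)-b^+$. The coordinates in $H$ and $H^c$ are independent, and $c_1\gamma-N\lambda\gamma^2\ge\gamma^2$. We obtain
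$$\mathbb P(\mathcal E')\le2e^{-2R^{11}}\pi(d),\qquad\text{where }\ \pi(d)=\mathbb P(X_d\ge N\lambda+\gamma^2).$$

We apply (6) to $\mathcal E'$, insert Steps 2 and 3 into (10), and absorb the terms in $\Delta$ with (11). This yields
$$G_N(D)-G(A)\ge\tfrac14\mathcal P-e^{-R^{11}}\int_{\rm far}\pi. \tag{12}$$

**Step 4: removing the remainder.** Suppose that $G_N(D)\le G(A)$. By (12), $\mathcal P\le4me^{-R^{11}}$. By (11), $\Delta\le e^{-R^{10}}$, and so $B$ is empty.

If a far atom has an entry $|d_i|\ge\gamma$, Lemma A.3 with $T=\{i\}$ and $M=(N\lambda+3)/\gamma$ gives $\mathbb E|u(d)|\ge e^{-CR^9}$. Such atoms therefore have total mass at most $e^{-R^{10}}$. For each of them, $\mathbb E\langle d,\tilde r_s\rangle^2\le1$.

The other far atoms have $\|d\|_\infty<\gamma$. The $\tilde r_{s,i}$ are independent, symmetric, and bounded in magnitude by $|y_i|$. Thus $\mathbb E\exp(\langle d,\tilde r_s\rangle/\gamma)\le\exp(\theta/\gamma^2)\le2$, which implies $\mathbb E\,ST(\langle d,\tilde r_s\rangle)^2\le Ce^{-\lambda R^4}$.

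Now (8), with $T=\{1,\dots,m\}$, gives
$$c\,\theta\sum_i(1-w_i)^{2N}\le\mathbb E\|\tilde r_N-r^*\|^2\le2\mathbb E\|r_N-\tilde r_N\|^2+4\mathcal P\le e^{CR-\lambda R^4}.$$
Hence $|1-w_i|\le e^{-R^3}$ for all $i$. By (9) and (4), for every $y$ and every $d$,
$$u(d)\ge X_d-N\lambda-e^{-R^2}\|y\| .$$

We have $\pi(d)\ge(c\theta)^m$. Indeed $\|d\|_1\ge1$, so it suffices that $d_iy_i\ge0$ and $|y_i|\ge\lambda+1$ for all $i$. On the other hand,
$$\mathbb P(\|y\|>e^R)\le2^{m/2}e^{-m^2/(4\theta^2)}\le\pi(d)/2 .$$
So $u(d)\ge\gamma^2/2$ with probability at least $\pi(d)/2$, and
$$\mathcal P\ge\tfrac14\lambda\gamma^4\int_{\rm far}\pi. \tag{13}$$
Inserting (13) into (12) gives $0\ge\mathcal P/8$. Hence $\mathcal P=0$.

Since $\pi>0$, (13) shows that there is no far atom. By (11), $V=0$, so every atom is one of the $a_i$. Then $r_N=\tilde r_N$ by (8), and $e_N=0$ almost surely forces $w_i=1$ for all $i$. Each $a_i$ thus appears exactly $L$ times, and $D$ is a replica. Replicas attain $G(A)$, which completes the proof. ∎

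### A.4 Proof of Theorem 2.1(ii)

Let $\alpha=(1+\varepsilon)/(2+\varepsilon)\in(\frac12,\frac23)$. Let $d=(\alpha,\alpha,\alpha',\alpha',0,\dots,0)$ be a unit vector, with $0<\alpha'<\frac12$. Write $n=mj+j'$ with $1\le j'\le m$, and let $D$ consist of $j$ copies of $A$ and $j'$ copies of $d$. Then $L=j+j'$ and
$$\nu=(1-s)\sum_i\delta_{a_i}+s\,\delta_d,\qquad s=j'/L .$$
We let $n\to\infty$ with everything else fixed, so that $s\to0$.

By (2), $u_{t+1}(a_i)=ST\big(y_i+s\,u_t(a_i)-s\,u_t(d)d_i\big)$. For $t\ge1$, both $u_t(a_i)-z_i^*$ and $e_t$ are therefore $O(s\|y\|)$. The integrand $\lambda|u|-ub$ of (3), evaluated at $a_i$, is $O(s\|y\|)$. It vanishes for small $s$ if $|y_i|\ne\lambda$. Finally, $u(d)\to v_N$, where
$$v_0=\langle d,z^*\rangle,\qquad v_{t+1}=ST(v_t+b),\qquad b=\langle d,r^*\rangle .$$
By dominated convergence,
$$\frac{G_N(D)-G(A)}s\longrightarrow\mathbb E\,h(v_N),\qquad h(v)=\lambda|v|-bv .$$

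The sequence $v_t$ is the proximal point iteration for $h$. Hence $h(v_N)\le h(v_0)\le3\lambda|v_0|$. We split according to the number of active coordinates among the first four.

- If none is active, then $v_N=0$.
- If only $y_i$ is active, then $|b|\le\alpha\lambda$ and $|v_0|\le\alpha|y_i|$. So $v_N=0$ unless $|y_i|>N\lambda(1-\alpha)/\alpha\ge\sqrt{2\log(1/\theta)}$. Since $\mathbb E[|\xi|1_{|\xi|>t}]=2\varphi(t)$, this case contributes at most $C\theta^2$.
- If at least two are active, the positive part of $h(v_N)$ contributes at most $C\theta^2$. This case contains the event $\{y_1,y_2>\lambda,\ y_3=y_4=0\}$, of probability at least $c\theta^2$. On it, $b=2\alpha\lambda$ and $h(v_N)\le-N\lambda^2(2\alpha-1)^2$.

Hence $\mathbb E\,h(v_N)\le\theta^2(C-c\,\varepsilon^2N)$. This is negative for large $K$, so $G_N(D)<G(A)$ for large $n$. A dictionary made only of the $\pm a_i$ has $G_N\ge G(A)$, which gives the last assertion. ∎

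### A.5 Proofs of Theorem 3.1 and Proposition 3.2

We write $F(z)=F(z,D)$. The next lemma follows from the standard energy arguments for (F)ISTA.

**Lemma A.5.** *For both solvers and every $w$, we have $L\|z_N\|^2\le\tau\|y\|^2$ and $F(z_N)\le F(w)+2L\|w\|^2/\tau$.*

*Proof.* If $z^+$ is the ISTA step from $v$, then for every $w$ (Beck and Teboulle, 2009, Lemma 2.3),
$$F(z^+)+\tfrac L2\|z^+-w\|^2\le F(w)+\tfrac L2\|v-w\|^2. \tag{14}$$
Both solvers step from $v=z_t+\beta_t(z_t-z_{t-1})$, with $z_{-1}=0$. ISTA has $\beta_t=0$. FISTA has $\beta_t=(s_t-1)/s_{t+1}$, where $s_0=0$, $s_1=1$ and $s_{t+1}^2-s_{t+1}=s_t^2$, so that $t/2\le s_t\le t$.

Taking $w=z_t$ in (14) and summing gives
$$\|z_N-z_{N-1}\|^2+\sum_{t=1}^{N-1}(1-\beta_t^2)\|z_t-z_{t-1}\|^2\le\|y\|^2/L .$$
The first claim follows by Cauchy–Schwarz, using $(1-\beta_t^2)^{-1}\le t+1$ for FISTA.

For ISTA, the second claim follows by summing (14), since $F(z_t)$ decreases. For FISTA, apply (14) at the point $(1-1/s_{t+1})z_t+w/s_{t+1}$. By convexity,
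$$s_t^2\big(F(z_t)-F(w)\big)+\tfrac L2\|z_{t-1}+s_t(z_t-z_{t-1})-w\|^2$$
is nonincreasing in $t$, which proves the claim. ∎

**Proof of Theorem 3.1.** Let $\psi(\kappa)=\frac12\mathbb E(|\xi|-\kappa)_+^2$ and $\Gamma=\frac12\mathbb E\|y\|^2-G_N(D)$.

For the dictionary $A^{[n]}$, let $w$ spread $ST_\lambda(x)$ evenly over the copies of each atom. Then $\|A^{[n]}\|^2\|w\|^2\le2\Lambda\|x\|^2$. By independence and symmetry of the $x_i$, this code has expected loss $\frac12\mathbb E\|y\|^2-\theta p\,\psi(\lambda)$. Lemma A.5 and the hypothesis on $D$ give
$$\Gamma\ge\theta p\big(\psi(\lambda)-4\Lambda/\tau\big). \tag{15}$$

For an upper bound on $\Gamma$, set
$$\chi_i=\max\big(\tfrac12,\max_l|\langle a_i,d_l\rangle|\big),\qquad\omega_l=\max\big(\tfrac12,\max_i|\langle a_i,d_l\rangle|\big),\qquad\kappa_i=\lambda/\sqrt{\chi_i}.$$
Let $r=\sum_i(x_i-ST_{\kappa_i}(x_i))a_i$ and $Y_l=(|\langle d_l,r\rangle|-\lambda\sqrt{\omega_l})_+$. For every $z$,
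$$\tfrac12\|y\|^2-F(z)\le\tfrac12\|y-r\|^2-\lambda\sum_l(1-\sqrt{\omega_l})|z_l|+\sum_lY_l|z_l|. \tag{16}$$

Write $\langle d_l,r\rangle=\sum_i\eta_i$, following the definition of $r$. The $\eta_i$ are independent and symmetric, with $|\eta_i|\le\lambda\sqrt{\omega_l}$ and $\sum_i\mathbb E\eta_i^2\le2\lambda^2\Lambda\theta$. Moreover,
$$\lambda Y_l\le\Big(\big(\textstyle\sum_i\eta_i\big)^2-\max_i\eta_i^2\Big)_+\le\Big|\sum_{i\ne j}\eta_i\eta_j\Big|+\Big(\sum_{i\ne j}\eta_i^2\eta_j^2\Big)^{1/2}.$$
Hence $\mathbb EY_l^2\le C\theta^2$. By Lemma A.5, $\mathbb E\|y\|^2=\theta p$, and $n/L\le m\le p$,
$$\mathbb E\sum_lY_l|z_{N,l}|\le(Cn\theta^2)^{1/2}(\tau\theta p/L)^{1/2}\le C\theta p\sqrt{\theta\tau}.$$

Also $\frac12\mathbb E\|y-r\|^2=\theta\sum_i\psi(\kappa_i)$. Combining (15) and (16) at $z=z_N$, we get
$$\frac1p\sum_i\big(\psi(\lambda)-\psi(\kappa_i)\big)+\frac\lambda{\theta p}\sum_l(1-\sqrt{\omega_l})\,\mathbb E|z_{N,l}|\le C\Big(\frac1\tau+\sqrt{\theta\tau}\Big).$$
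Here $\psi(\lambda)-\psi(\kappa_i)\ge c(1-\chi_i)$ and $1-\sqrt{\omega_l}\ge\frac14(1-\max_i|\langle a_i,d_l\rangle|)$.

Finally, $\langle a_i,d\rangle^2+\langle a_j,d\rangle^2\le1+\mu$ for unit $d$ and $i\ne j$. So the true atoms with $\chi_i^2>(1+\mu)/2$ have distinct best matches. The others number at most $C\sum_i(1-\chi_i)$. Therefore $1-\mathrm{Sc}(D)\le\frac Cp\sum_i(1-\chi_i)$, which concludes the proof. ∎

**Proof of Proposition 3.2.** Take $A=I$, and note that $L=2(m-1)$. Let $Z=(m-1)\mathbb E|z_1^*|$. For $i<j$, let $w$ give the weight $\sqrt2|z_i^*z_j^*|/Z$ to the atom on $\{i,j\}$ whose signs are those of $z_i^*$ and $z_j^*$.

Then $(Dw)_i=z_i^*U_i$, where $U_i=\sum_{j\ne i}|z_j^*|/Z$. The variable $U_i$ is independent of $y_i$, with mean $1$ and variance at most $C/(\theta m)$. Consequently,
$$\mathbb E\|y-Dw\|^2\le\mathbb E\|r^*\|^2+C,\qquad\mathbb E\|w\|_1=\mathbb E\|z^*\|_1/\sqrt2,\qquad\mathbb E\|w\|^2\le C .$$
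Lemma A.5 gives $G_N(D)\le G(A)-c\,\theta m+C+Cm/\tau$, and the claim follows. ∎
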